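# Longer Lead Times Shrink the Square-Root Term: The Minimax Regret of Lost-Sales Inventory Systems with Bounded, Nondegenerate Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm replenishes a divisible product with lead time $L\ge1$, loses unmet demand, and observes only its sales. Demand is i.i.d. with an unknown distribution on $[0,1]$ whose variance is at least a known number $\sigma^2>0$. Zhang, Chao and Shi [*Management Science* 66(5): 1962–1980 (2020)] obtained regret $K(L)\sqrt T$ against the best base-stock policy and asked whether $K(L)$ must grow exponentially. We show that on this class of distributions the best possible constant *decays* with the lead time. We give an algorithm whose regret over a known horizon $T$, measured against the *optimal* policy, is
$$O\Big(L+\frac{\sqrt T}{\min\{L,\log T\}}\Big),$$
with a constant that depends only on $\sigma$ and the cost rates. We prove a matching lower bound when $T\ge2L$, $T$ is large, and $\sigma$ is below an explicit threshold set by the cost rates. For such $\sigma$ and fixed $L$, the minimax coefficient of $\sqrt T$ has order $1/L$, under either benchmark and with or without censoring. The result is statistical: the constants are large, and for $L=O(\log T)$ the algorithm solves $L$-dimensional dynamic programs.

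*Key words:* inventory, lost sales, lead time, censored demand, constant-order policy, minimax regret

## 1. Introduction

A positive lead time makes the lost-sales model hard to control. The state includes every outstanding order, and the optimal policy has no simple form (Karlin and Scarf (1958), Zipkin (2008)). A lead time also appears to make the model hard to learn. Each decision affects many periods, its consequences are seen late, and sales reveal demand only up to the stock on hand.

The learning literature has accordingly worked to limit the damage done by $L$. Huh et al. (2009) obtained regret $O(T^{2/3})$ against the best base-stock policy. Zhang et al. (2020) reached $O(\sqrt T)$ with a constant exponential in $L$, and asked whether this dependence is needed at the square-root rate. Agrawal and Jia (2022) obtained $\tilde O(L\sqrt T)$ for a fixed range of base-stock levels, and Lyu et al. (2024) treated capped base-stock policies. Chen et al. (2024) obtained $O((L+\sqrt T)\log T)$ against the best constant-order policy. Their bound also holds against the optimal policy once $L$ exceeds a multiple of $\log T$, because constant orders are then nearly optimal (Goldberg et al. (2016), Xin and Goldberg (2016)).

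These results are usually compared with the $\Omega(\sqrt T)$ lower bound of Zhang et al. (2020), which adapts an example of Besbes and Muharremoglu (2013). That example has $L=0$. It does not tell us what learning costs when the lead time is positive.

### 1.1. Main Results and Contributions

We determine this cost up to constant factors, jointly in $T$ and $L$. Fix the holding cost $h$ and the penalty $p$. Consider all demand distributions on $[0,1]$ with variance at least $\sigma^2$, where $0<\sigma^2\le hp/(2(h+p)^2)$. For large $T\ge2L$, the minimax regret against the optimal policy under censored demand is
$$\Theta\Big(L+\frac{\sqrt T}{\min\{L,\log T\}}\Big)$$
(Theorem 1 and Proposition 1). The upper bound holds for every $\sigma>0$ and needs no density. The term $L$ is the cost of the orders placed before any sale has been observed. Apart from this term, a longer lead time lowers the minimax regret until $L$ reaches the order of $\log T$. When $L\to\infty$ and $L=o(\sqrt T)$, the regret is $o(\sqrt T)$.

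An example shows why. Let demand be 0 or 1, with probabilities such that stocking one unit almost exactly breaks even. The firm cannot tell whether to carry the product. With no lead time, it is choosing between never having a unit on the shelf and always having one. With lead time $L$, ordering often risks having two units at once, which is clearly unprofitable. The firm is therefore choosing between never having a unit and having one in roughly a fraction $1/L$ of the periods. The statistical question is equally hard, but a wrong answer costs about $L$ times less.

Three ideas extend this observation to every distribution in the class.

(a) **Near-optimal policies order at almost the same rate.** The constant-order cost has some curvature even when demand is discrete. As a result, the mean order rates of all near-optimal policies lie within $O(1/L)$ of one another.

(b) **The mean order rate determines sensitivity to the demand distribution.** Up to an error exponentially small in $L$, near-optimal policies with the same mean rate respond identically to a change in the distribution. Most of the estimation error therefore cancels when two of them are compared.

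(c) **The remaining error can be observed almost for free.** If near-optimal rates differ appreciably, then blending a tiny share of a constant order into the optimal policy reveals the demand levels needed to compare them.

### 1.2. Outline and General Notation

Section 2 gives the model, §3 the algorithm, and §4 the analysis. Section 5 concludes. The appendices prove the lemmas and the lower bound.

The letters $c$ and $K$ denote positive constants that depend only on $h,p,\sigma$ and may change from line to line. Constants with subscripts are fixed. We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. For a distribution function $G$, let $G^{-1}(u)=\inf\{x\ge0:G(x)\ge u\}$. Norms of functions are taken on $[0,1]$.

## 2. Model Description

Demands $D_1,D_2,\dots$ are i.i.d. with distribution function $F$ and mean $\mu$. We index orders by their arrival: $q_t\ge0$ arrives at the start of period $t$ and is ordered at the start of period $t-L$. The on-hand stock, leftover stock, lost sales and cost are
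$$I_t=X_{t-1}+q_t,\quad X_t=(I_t-D_t)^+,\quad \ell_t=(D_t-I_t)^+,\quad C_t=hX_t+p\ell_t,\tag{1}$$
where $h,p>0$. The state is $\mathbf x_t=(I_t,q_{t+1},\dots,q_{t+L-1})$ before ordering and $\mathbf y_t=(\mathbf x_t,q_{t+L})$ after ordering. The inventory position is the sum of the entries. The system starts empty.

A *policy* may use $F$, past demands and randomization. Let $\mathrm{OPT}_T(F)$ be the least expected cost of a policy over $T$ periods. A *learning algorithm* knows $T,L,h,p,\sigma$ and observes only the sales $I_t\wedge D_t$. Its regret is
$$\mathcal R_T(F)=\mathbb E\sum_{t=1}^TC_t-\mathrm{OPT}_T(F).$$

A policy is *capped* if its inventory position never exceeds $L+2$. Lemma 3 shows that this restriction costs nothing.

## 3. Nonparametric Algorithm: Constant-Order-Guided Optimism (CGO)

**Assumption 1.** *$F$ is supported on $[0,1]$ and has variance at least $\sigma^2>0$.*

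The assumption implies $\mu\ge\sigma^2$. This section treats $L\le K_1\log T$, with $K_1$ chosen in §4.4. Longer lead times are handled there by a simpler algorithm. For the upper bound we may assume that $L\le T$ and that $T$ exceeds a large constant, since otherwise never ordering meets the bound.

### 3.1. The Simulated Constant-Order System

Let $G$ be a distribution on $[0,1]$ with mean $\mu_G$, and let $S_n$ be a sum of $n$ independent draws from $G$. If $r\in[0,\mu_G)$ units arrive in every period, the leftover stock is a reflected random walk. Spitzer's identity (see Asmussen (2003), Xin and Goldberg (2016)) gives the long-run average cost
$$f_G(r)=h\sum_{n\ge1}\mathbb E(r-S_n/n)^++p(\mu_G-r).$$
This function is convex, with one-sided derivatives
$$f_G'(r-)=h\sum_{n\ge1}\mathbb P(S_n<nr)-p,\qquad f_G'(r+)=h\sum_{n\ge1}\mathbb P(S_n\le nr)-p.\tag{2}$$
At $r=0$ the first formula serves as a definition.

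Let $(U_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. The *$(G,r)$-system* is the stationary constant-order system with demands $G^{-1}(U_t)$. A period is *good* if its demand is below the on-hand stock. One biased coin, independent of $(U_t)$, decides for all periods whether equality counts as good. Define
$$R_t=\text{the number of consecutive good periods starting with }t,\qquad\lambda_t=hR_t-p.$$
Thus $\lambda_t$ is the marginal cost of one more unit delivered in period $t$. By Lemma 2, the coin can be chosen to make $\mathbb E\lambda_t$ any number between the two derivatives in (2).

Now take any policy, facing any demands. Since $X_t-\ell_t=X_{t-1}+q_t-D_t$, its cost satisfies
$$C_t=s_t+\lambda_t(q_t-D_t)+\lambda_tX_{t-1}-\lambda_{t+1}X_t,\tag{3}$$
where
$$s_t=h(1+R_{t+1}-R_t)X_t+hR_t\ell_t\ge0 .$$
We call $s_t$ the *slack*. It charges the policy for holding stock when the simulated system runs out, and for losing sales when that system does not.

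### 3.2. The CGO Policy

Set
$$\varepsilon=T^{-1/2},\quad\gamma=\varepsilon/L,\quad\zeta=T^{-1/5},\quad n_0=\lceil T^{0.45}\rceil,\quad m=L^{16},\quad\omega=L^{-30},\quad\rho=\omega/(3m).$$
The target regret per period is $\gamma$. The exponents have not been optimized.

**Algorithm 1: CGO**

**Step 0 (Pilot).** Use base-stock level $L+2$ for $L+2n_0$ periods. The last $2n_0$ of these demands are uncensored. Let $F_0$ be the empirical distribution of the first $n_0$ of them, with mean $\mu_0$, and write $f_0=f_{F_0}$. If the variance of $F_0$ is below $\sigma^2/2$, never order again.

**Step 1 (Knots and weights).** For $j=1,\dots,m$, cut $[(j-1)/m,j/m]$ into $1/\omega$ equal pieces, and pick a piece on which $F_0^{-1}$ increases by at most $\omega$. The *knot* $x_j$ is the value of $F_0^{-1}$ at the left end of this piece. Let $B_j$ be the middle third of the piece, which has length $\rho$.

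Take $\lambda_t$ from the $(F_0,r_0)$-system, where $r_0$ minimizes $f_0$ and the coin gives $\mathbb E\lambda_t=0$. For $j<m$ put
$$\varphi_j=\frac{\mathbb 1_{B_j}-\mathbb 1_{B_{j+1}}}{\rho},\quad\kappa_j=\sum_{t\in\mathbb Z}\mathbb E[\varphi_j(U_0)\lambda_t],\quad H_j=\sum_{i=j}^{m-1}\kappa_i,\quad w_j=H_j^{0.1}-H_{j+1}^{0.1},$$
with $H_m=0$. Lemma 2 shows that $\kappa_j\ge0$ and $H_1\le K$. Set $\eta=2\gamma L^{16}(1+H_1^{0.1})/h$.

**Step 2 (Blocks).** Divide the remaining periods into blocks with lengths between $T^{0.55}$ and $2T^{0.55}$. At the start of each block do the following.

*2(a) Count.* For $x\in[0,1]$, consider the past periods $t>L+n_0$ with $I_t>x$. Let $N(x)\ge n_0$ be their number, and let $\hat P_x$ denote relative frequency among them. Put $u(x)=T/N(x)\ge1$ and $u_j=u(x_j)$. Define
$$\tilde F(x)=\begin{cases}\hat P_{x_j}(D\le x_j)+\hat P_x(x_j<D\le x),&x\in[x_j,x_{j+1}),\ j<m,\\ \hat P_x(D\le x),&x\notin[x_1,x_m).\end{cases}$$
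All these frequencies can be computed from sales.

*2(b) Fit.* For a function $\Delta$ on $[0,1]$, let $\Delta^{\rm st}$ equal $\Delta(x_j)$ on $[x_j,x_{j+1})$ and $0$ outside $[x_1,x_m)$. Put
$$z(x)=\frac{L^2|\Delta(x)-\Delta^{\rm st}(x)|}{\varepsilon u(x)^{0.6}},\qquad z_j=\frac{|\Delta(x_j)|}{\varepsilon u_j^{0.6}},$$
and define a seminorm by
$$\|\Delta\|_*^8=\int_0^1z(x)^8dx+\sum_{j<m}\Big(w_j+\frac1m+x_{j+1}-x_j\Big)z_j^8 .$$
Among distributions on $[0,1]$ with $\|\hat F-F_0\|_1\le2\zeta$, choose $\hat F$ so that $\|\hat F-\tilde F\|_*$ is within 1 of its infimum. It suffices to search the countable family with rational masses on finitely many knots and rational points.

*2(c) Plan.* Define the bonus
$$b(I)=\gamma\int_0^{I\wedge1}u(x)^{0.8}dx+\gamma\sum_{j<m}w_j(u_j\wedge L^{20})^{0.8}\Big(1\wedge\frac{(I-x_j)^+}{\eta}\Big).$$
Solve the dynamic program that minimizes the expected sum of $C_t-b(I_t)$ over the block, among capped policies, when demand has distribution $\hat F$. Follow the resulting Markov policy through the block.

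### 3.3. Main Ideas of the CGO Algorithm

A policy's cost can typically be estimated only to accuracy $\varepsilon$, whereas we must compare policies to accuracy $\varepsilon/L$. Step 2(b) splits the error $\hat F-F$ into two parts for this purpose. The part between knots concerns events of probability $O(1/m)$, so it is small. The step function $\Delta^{\rm st}$ moves probability between places where $F$ already has mass. It is not small, but it shifts the costs of near-optimal policies almost equally.

The number $\kappa_j$ measures how an error at knot $j$ changes the marginal cost of ordering faster. The weights $w_j$ direct exploration to the knots where this effect matters. The bonus is only of order $\gamma$ at frequently observed levels. At rarely observed levels it grows like $u^{0.8}$, which eventually exceeds the estimation error. This use of a power avoids logarithmic factors.

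## 4. Performance Analysis and Discussions

### 4.1. Main Result of the Paper

**Theorem 1.** *For all $h,p,\sigma>0$ there is a constant $K$ with the following property. For every $T\ge2$ and $L\ge1$, some learning algorithm satisfies*
$$\mathcal R_T(F)\le K\Big(L+\frac{\sqrt T}{\min\{L,\log T\}}\Big)$$
*for every $F$ satisfying Assumption 1.*

**Proposition 1.** *Suppose $\sigma^2\le hp/(2(h+p)^2)$. There are constants $c,T_0>0$ such that the following hold whenever $T\ge\max\{T_0,2L\}$. Suprema are over the distributions satisfying Assumption 1.*

*(i) Every algorithm has $\sup_F\mathcal R_T(F)\ge c\sqrt T/\min\{L,\log T\}$, even if it observes uncensored demand. If $L\le c\log T$, the same bound holds for regret against the best base-stock policy.*

*(ii) Every algorithm that observes only sales has $\sup_F\mathcal R_T(F)\ge cL$.*

The optimal policy costs no more than the best base-stock policy. Letting $T\to\infty$ therefore gives the following answer to the question of Zhang et al. (2020) for this class of distributions.

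**Corollary 1.** *Suppose $\sigma^2\le hp/(2(h+p)^2)$, fix $L\ge1$, and let $\mathcal R_T^*$ be the minimax regret under Assumption 1. Then*
$$\frac cL\le\liminf_{T\to\infty}\frac{\mathcal R^*_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathcal R^*_T}{\sqrt T}\le\frac KL .$$
*This holds against the optimal policy or the best base-stock policy, and with censored or uncensored demand.*

### 4.2. Building Blocks for Regret Analysis

The following lemmas are proved in Appendix A. In all of them, $G$ and $G'$ are distributions on $[0,1]$ with variance at least $\sigma^2/2$. Part (b) of the first lemma is the source of the factors $1/L$ and $1/\log T$.

**Lemma 1.** *There is a constant $c_*\in(0,\sigma^2/8)$ with the following properties.*

*(a) $f_G'(r-)\ge p$ for $r\ge\mu_G-3c_*$.*

*(b) For $\beta\in(0,1/2]$, the interval $\{r\le\mu_G-c_*:f_G(r)\le\min f_G+\beta\}$ has length at most $K/\log(1/\beta)$.*

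*(c) $|f_G(r)-f_{G'}(r)|\le K\|G-G'\|_1^{1/2}$ for $r\le(\mu_G\wedge\mu_{G'})-c_*$.*

*(d) If the shelf is empty and $r\le\mu_G-c_*$ units arrive in each of the next $n$ periods, the expected cost of these periods under $G$ is at most $nf_G(r)+K$.*

**Lemma 2.** *The following hold in a $(G,r)$-system with $r\le\mu_G-c_*$.*

*(a) $\mathbb P(R_t\ge n)\le Ke^{-cn}$. The mean $\mathbb E\lambda_t$ equals $f_G'(r+)$ if equality counts as good and $f_G'(r-)$ otherwise.*

*(b) $\mathbb E[\lambda_t(r-G^{-1}(U_t))]=f_G(r)$.*

*(c) Some function $\tilde\lambda_t$ of the coin and $(U_i)_{i\ge t-L}$ satisfies $\mathbb E|\lambda_t-\tilde\lambda_t|\le Ke^{-cL}$.*

*(d) In Step 1 of CGO, $|\mathbb E[\varphi_j(U_0)\lambda_t]|\le Ke^{-c|t|}$, $\kappa_j\ge0$, and $H_j\le K\,\mathbb P(R_0>0\mid U_0\in B_j)^{5/6}$.*

**Lemma 3.** *Every policy started from the empty state has a capped version with the same sales, whose on-hand stock $I'_t$ satisfies $I_t\wedge2\le I_t'\le I_t$.*

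For a policy $\pi$ run over $n$ periods under $F$, a bar denotes an expected time average. For example, $\bar q(\pi)=n^{-1}\sum_t\mathbb Eq_t$. We write $J(\pi)=\bar C(\pi)$. For a nonempty initial state we set $X_0=0$ and $q_1=I_1$. During the run we couple the real and simulated systems by $D_t=F^{-1}(U_t)$.

**Lemma 4.** *For a capped policy $\pi$ and a $(G,r)$-system with $r\le\mu_G-c_*$,*
$$\big|J(\pi)-\bar s(\pi)-f_G(r)-(\bar q(\pi)-r)\,\mathbb E\lambda_0\big|\le K\big(e^{-cL}+\|F-G\|_1^{1/2}+L/n\big).$$

**Lemma 5.** *Let $b$ be nondecreasing and $h$-Lipschitz. Consider the capped finite-horizon problem with demand distribution $G$ and costs $C_t-b(I_t)$. Its value functions satisfy $|V_t(\mathbf x)-V_t(\mathbf x')|\le KL\|\mathbf x-\mathbf x'\|_1$. In particular, each $V_t$ varies by at most $KL^2$.*

Let $\mathcal G=\{\|F_0-F\|_\infty\le\zeta\}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) gives $\mathbb P(\mathcal G^c)\le2\exp(-2T^{0.05})$. Costs are at most $KL$ per period, so $\mathcal G^c$ contributes $O(1)$ to the regret.

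From now on we condition on a pilot sample in $\mathcal G$. Since $T$ is large and $L\le K_1\log T$, we have $\zeta\le\rho\wedge c_*$ and $\eta\le\omega$. Moreover, $F_0$ and $\hat F$ have variance at least $\sigma^2/2$, and $b$ is $h$-Lipschitz. The construction of the knots gives
$$U_t\in B_j\ \Longrightarrow\ D_t\in[x_j,x_j+\omega].\tag{4}$$
It also shows that each of the sets $[0,x_1)$, $(x_j,x_{j+1})$ and $(x_m,1]$ has probability at most $3/m$ under $F$.

**Lemma 6.** *In every block, $\mathbb E\|\hat F-F\|_*^8\le K$. On every sample path, the bonuses $b(I_t)$ collected over all blocks sum to at most $K\gamma T$.*

### 4.3. Proof of the Main Result

This subsection proves Theorem 1 for $L\le K_1\log T$. Fix a block, condition on the past, and number the periods of the block $1,\dots,M$. Let $\pi$ be the policy used by CGO. Let $\pi^*$ be a capped optimal $M$-period policy for $F$ from the empty state, and put $J^*=J(\pi^*)$. Slack refers to the system of Step 1 unless stated otherwise.

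Let $\beta=e^{-c_0L}$. We take the constant $c_0>0$ so small that $\beta\ge T^{-1/20}$ and that the terms $Le^{-cL}$ arising from Lemmas 2(c) and 4 are at most $K\beta$. Then $\sqrt\zeta$, $L\zeta$, $L^2/M$, $\sup b$ and $\eta/\omega$ are all at most $K\beta$. We use repeatedly that any fixed power of $L$, multiplied by $\beta^{1/4}$, is bounded.

Let $V_t$ be the value functions of Step 2(c), with $V_{M+1}=0$. Let $Q_t(\mathbf y,d)$ be the value of $C_t+V_{t+1}(\mathbf x_{t+1})$ when $\mathbf y_t=\mathbf y$ and $D_t=d$. By Lemma 5, $Q_t$ is $KL$-Lipschitz in $d$. Define the Bellman residual and the model error by
$$A_t=\int Q_t(\mathbf y_t,\cdot)\,d\hat F-b(I_t)-V_t(\mathbf x_t),\qquad e_t=\int Q_t(\mathbf y_t,\cdot)\,d(F-\hat F).$$
Every capped policy has $A_t\ge0$ and $|e_t|\le KL\zeta\le K\beta$, and $\pi$ has $A_t=0$. By definition,
$$C_t=\Big[Q_t(\mathbf y_t,D_t)-\int Q_t(\mathbf y_t,\cdot)\,dF\Big]+\big[A_t+b(I_t)+e_t\big]+V_t(\mathbf x_t)-V_{t+1}(\mathbf x_{t+1}).\tag{5}$$
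Averaging shows that every capped policy satisfies
$$J=V_1(\mathbf x_1)/M+\bar A+\bar b+\bar e.\tag{6}$$

We compare $\pi$ with a small perturbation of $\pi^*$. Put $\alpha=\eta/\omega$ and $\bar r=\mu_0-2c_*$. For $r\in[0,\bar r]$, let $J(r)$ be the average cost of ordering $r$ in every period from the empty state. The *$r$-blend* orders $(1-\alpha)q_t^*+\alpha r$, where $q_t^*$ is the order that $\pi^*$ would place in its own system on the same demand path.

From the empty state we have
$$X_t=\max_{0\le n\le t}\sum_{i=t-n+1}^t(q_i-D_i),\qquad\sum_tC_t=h\sum_tX_t+pX_M+p\sum_t(D_t-q_t).\tag{7}$$
Both expressions are convex in the orders. Hence the $r$-blend has average cost at most $(1-\alpha)J^*+\alpha J(r)$.

**Proposition 2.** *There is an interval $[r_-,r_+]\subseteq[0,\bar r]$ of length $\delta\le K/L$ with the following properties, where $\pi^\circ$ is the capped version of the $r_+$-blend.*

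*(a) $J(r_\pm)\le J^*+K\beta$ and $J(\pi^\circ)\le J^*+K\gamma$.*

*(b) $|\bar q(\pi)-\bar q(\pi^\circ)|\le\delta+K\beta$.*

*(c) Both $\pi$ and $\pi^\circ$ have $\bar A\le K\beta$ and $\bar s\le K\beta$. The capped constant-order policy with rate $r_-$ also has $\bar s\le K\beta$.*

*Proof.* Let $f^*=\min f_0$. By Lemma 4, every capped policy has
$$J\ge f^*+\bar s-K\beta.\tag{8}$$
By Lemma 1(c) and (d), $J(r)\le f_0(r)+K\beta\le K$ for $r\le\bar r$. Also $r_0\le\bar r$ by Lemma 1(a). Hence $|J^*-f^*|\le K\beta$.

Applying (6) to $\pi$ and $\pi^*$, and using Lemma 5, gives $J(\pi)\le J^*+K\beta$. Every capped blend has $J\le J^*+K\alpha\le J^*+K\beta$.

For $\pi$ or any capped blend, apply Lemma 4 to the $(F_0,\bar q\wedge\bar r)$-system. Since $\mathbb E\lambda_0\ge p$ at rate $\bar r$, we obtain
$$f_0(\bar q\wedge\bar r)+p(\bar q-\bar r)^+\le f^*+K_2\beta.\tag{9}$$
Define $[r_-,r_+]=\{r\le\bar r:f_0(r)\le f^*+K_2\beta\}$. Lemma 1(b) gives $\delta\le K/L$ for large $L$, and this bound is trivial for bounded $L$. Now (9) gives (b).

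The definition of the interval gives $J(r_\pm)\le J^*+K\beta$. Therefore $J(\pi^\circ)-J^*\le K\alpha\beta\le K\gamma L^{46}\beta\le K\gamma$, which proves (a). The slack bounds follow from (8). Finally, $J(\pi^\circ)-J(\pi)\le K\beta$ by (a) and (8), so (6) gives $\bar A(\pi^\circ)\le K\beta$. **Q.E.D.**

The difference between the sensitivities of the two policies is
$$g(x)=\frac1M\sum_t\big(\mathbb E^\pi-\mathbb E^{\pi^\circ}\big)\,\partial_dQ_t(\mathbf y_t,x),$$
which is defined for almost every $x$. The next proposition is the central step. It shows that the integral of $g$ between consecutive knots is controlled by the difference in mean order rates.

**Proposition 3.** *For every $j<m$, $\ \big|\int_{x_j}^{x_{j+1}}g(x)\,dx\big|\le\delta\kappa_j+KL\omega$.*

*Proof.* Write $\varphi=\varphi_j$ and $W=\lceil\beta^{-1/2}\rceil\le M$. Cut the block into at most $2M/W$ windows, each of at most $W$ consecutive periods. For a window $\mathcal W$, let $\Phi=\sum_{i\in\mathcal W}\varphi(U_i)$. Then $\mathbb E\Phi=0$, $|\Phi|\le W/\rho$ and $\mathbb E\Phi^2\le W/\rho^2$. For each of $\pi$ and $\pi^\circ$, we evaluate
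$$\Psi=\frac1M\sum_{\mathcal W}\mathbb E\Big[\Phi\sum_{t\in\mathcal W}C_t\Big]$$
in two ways.

*First evaluation.* Use (5). Its first bracket is a martingale difference, so it is uncorrelated with $\varphi(U_i)$ for $i\ne t$. By Proposition 2(c), the second bracket contributes at most $KW\beta/\rho$ to $\Psi$ in absolute value. The value functions telescope within a window. By Lemma 5 and $\mathbb E\Phi=0$, they contribute $O(L^2\sqrt W/\rho)$ per window. Since $(W\beta+L^2/\sqrt W)/\rho\le K\omega$, we obtain
$$\begin{aligned}\Psi&=\frac1M\sum_t\mathbb E[\varphi(U_t)Q_t(\mathbf y_t,D_t)]+O(\omega)\\&=\frac1M\sum_t\mathbb E\big[Q_t(\mathbf y_t,x_j)-Q_t(\mathbf y_t,x_{j+1})\big]+O(L\omega).\end{aligned}\tag{10}$$
The second equality uses (4) and the independence of $\mathbf y_t$ and $U_t$.

*Second evaluation.* Use (3). The slack contributes $O(W\beta/\rho)$ to $\Psi$. The telescoping terms contribute $O(L\sqrt W/\rho)$ per window, by the Cauchy–Schwarz inequality. The terms $-\lambda_tD_t$ contribute a number $\Psi_0$ that does not depend on the policy. For the remaining terms we claim that, for all $i,t$,
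$$\big|\mathbb E[\varphi(U_i)\lambda_tq_t]-\mathbb Eq_t\cdot\mathbb E[\varphi(U_i)\lambda_t]\big|\le K\beta/\rho.\tag{11}$$

Since $q_t\le L+2$, Lemma 2(c) lets us replace $\lambda_t$ by $\tilde\lambda_t$. The delivery $q_t$ depends only on $(U_k)_{k<t-L}$. If $i\ge t-L$, the difference in (11) is then zero by independence. If $i<t-L$, it equals $|\mathbb E[\varphi(U_i)q_t]\,\mathbb E\tilde\lambda_t|$, which is at most $K\beta/\rho$ because $\mathbb E\lambda_t=0$. This proves (11).

By stationarity, $\sum_{i\in\mathbb Z}\mathbb E[\varphi(U_i)\lambda_t]=\kappa_j$. By Lemma 2(d), the terms with $t\in\mathcal W$ and $i\notin\mathcal W$ have total absolute value at most $K$. Summing (11) over the at most $W^2$ pairs in each window therefore gives
$$\Psi=\Psi_0+\bar q\,\kappa_j+O(\omega).\tag{12}$$

Equate (10) and (12), and subtract the equation for $\pi^\circ$ from the equation for $\pi$. This gives
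$$-\int_{x_j}^{x_{j+1}}g(x)\,dx=(\bar q(\pi)-\bar q(\pi^\circ))\kappa_j+O(L\omega).$$
Proposition 2(b) and $\kappa_j\le K$ complete the proof. **Q.E.D.**

We next show that $\pi^\circ$ stocks above the knots that matter. Put $a_j^\circ=M^{-1}\sum_t\mathbb P^{\pi^\circ}(I_t\ge x_j+\eta)$.

**Proposition 4.** *If $\delta\ge2\omega$, then $H_j^{6/5}\le K(a_j^\circ+L^{-16})$ for every $j<m$.*

*Proof.* Use the superscripts $*$, $\pm$ and $\mathrm{bl}$ for $\pi^*$, the constant orders $r_\pm$, and the uncapped $r_+$-blend. By (7),
$$\chi_t:=(1-\alpha)X_t^*+\alpha X_t^+-X_t^{\rm bl}\ge0 .$$
The blend costs at least $J^*$, so (7) also gives $h\bar\chi\le\alpha(J(r_+)-J^*)\le K\alpha\beta$.

Let $E_t=\{U_t\in B_j,\ R_t>0,\ I_t^{\rm bl}<x_j+\eta\}$ and take $t>L$. On $E_t$, (4) gives $X_t^{\rm bl}\le\eta=\alpha\omega$. Since $I_t^+\ge I_t^-+\delta$, we also have $X_t^+\ge\delta-\ell_t^-\ge2\omega-\ell_t^-$. Hence
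$$\omega\mathbb 1(E_t)\le\chi_t/\alpha+R_t\ell_t^- .$$
Capping does not change lost sales, so $hR_t\ell_t^-$ is at most the slack of the capped policy with rate $r_-$. Proposition 2(c) and $L/M\le K\beta$ now give $M^{-1}\sum_{t=1}^M\mathbb P(E_t)\le K\beta/\omega$.

The stock $I_t^{\rm bl}$ is independent of $U_t$. By Lemma 3, whenever it is at least $x_j+\eta\le2$, so is the stock of $\pi^\circ$. Therefore
$$\mathbb P(R_0>0\mid U_0\in B_j)\le a_j^\circ+K\beta/(\omega\rho)\le a_j^\circ+KL^{-16}.$$
Lemma 2(d) completes the proof. **Q.E.D.**

**Proposition 5.** *With $\Delta=\hat F-F$,*
$$|\bar e(\pi)-\bar e(\pi^\circ)|\le\bar b(\pi)+\bar b(\pi^\circ)+K\gamma(1+\|\Delta\|_*^8).$$

*Proof.* Integration by parts gives $\bar e(\pi)-\bar e(\pi^\circ)=\int_0^1\Delta g$. Let
$$a(x)=\frac1M\sum_t\big(\mathbb P^\pi+\mathbb P^{\pi^\circ}\big)(I_t>x)\le2 .$$
Since $\partial_dQ_t(\mathbf y_t,x)=p$ for $x>I_t$, we have $|g|\le KLa$ almost everywhere. The integral term of the bonus contributes $\gamma\int a\,u^{0.8}$ to $\bar b(\pi)+\bar b(\pi^\circ)$. We bound three parts of $\int\Delta g$, each by Young's inequality.

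*The error between knots.* Since $u^{0.6}\le u^{0.7}=(u^{0.8})^{7/8}$,
$$|\Delta-\Delta^{\rm st}|\,|g|\le K\gamma a\,u^{0.7}z\le\gamma a\big(\tfrac12u^{0.8}+Kz^8\big).$$

*Knots with $u_j>L^{20}$.* The function $u$ is nondecreasing, so $L^2u_j^{0.6}\le u(x)^{0.7}$ on $[x_j,x_{j+1})$. On this interval,
$$|\Delta^{\rm st}|\,|g|\le K\gamma a\,u^{0.7}z_j\le\gamma a\big(\tfrac12u^{0.8}+Kz_j^8\big).$$

*Knots with $u_j\le L^{20}$.* By Proposition 3, the interval $[x_j,x_{j+1})$ contributes at most $\varepsilon u_j^{0.6}z_j(\delta\kappa_j+KL\omega)$ to $|\int\Delta^{\rm st}g|$. The second summand gives at most $K\varepsilon L^{-17}z_j=K\gamma z_j/m$. If $\delta<2\omega$, the first summand obeys the same bound.

Suppose instead that $\delta\ge2\omega$. Concavity of $x^{0.1}$ gives $\kappa_j\le10w_jH_j^{0.9}$. Using $\delta\le K/L$ and Proposition 4,
$$\varepsilon\delta\kappa_ju_j^{0.6}z_j\le K\gamma w_j\big[(a_j^\circ+L^{-16})u_j^{0.8}\big]^{3/4}z_j\le\gamma w_ja_j^\circ u_j^{0.8}+K\gamma w_j(1+z_j^8).$$
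The first term on the right is at most the bonus that $\pi^\circ$ collects at knot $j$.

Adding the three parts and using $\sum_jw_j\le K$ proves the claim. **Q.E.D.**

We now combine these results. By (6), Lemma 5, and Propositions 2(a) and 5,
$$J(\pi)-J^*\le2\bar b(\pi)+K\gamma(1+\|\hat F-F\|_*^8)+KL^2/M .$$
By Lemma 3 and Lemma 5 with $b=0$, a capped optimal $T$-period policy has expected cost at least $MJ^*-KL^2$ on the block. There are at most $T^{0.45}$ blocks, and the pilot costs at most $KLT^{0.45}$. Summing over blocks and applying Lemma 6 gives
$$\mathcal R_T(F)\le K\gamma T+KL^2T^{0.45}\le K\sqrt T/L .$$
This proves Theorem 1 for $L\le K_1\log T$. **Q.E.D.**

### 4.4. The Algorithm for Long Lead Times

Choose $K_1$ so that the term $e^{-cL}$ in Lemma 4 is at most $1/T$ whenever $L>K_1\log T$. Apply Lemmas 3 and 4 with $G=F$, with $r$ a minimizer of $f:=f_F$, and with $\mathbb E\lambda_0=0$. For such $L$ this gives
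$$\mathrm{OPT}_T(F)\ge T\min f-KL.\tag{13}$$
It therefore suffices to learn a constant order.

**Algorithm 2: Cycle Bisection**

**Step 0.** Order $n_1=\lceil T^{1/5}\rceil$ units in period 1 and nothing more through period $L+n_1$. The last $n_1$ demands are uncensored. Let $F_0$ be their empirical distribution, with mean $\mu_0$. If its variance is below $\sigma^2/2$, never order again. Otherwise set
$$\mathcal I_1=\{r\in[0,\mu_0-2c_*]:f_{F_0}(r)\le\min f_{F_0}+T^{-1/50}\}.$$

**Step 1.** In stage $j$, order the midpoint $r_j$ of $\mathcal I_j$ in every period. Wait until these orders have begun to arrive and a period has ended with an empty shelf. From then on, each period that ends with an empty shelf closes a *cycle*. Give a cycle of length $\tau$ the score $Y=h\tau(\tau-1)/2-p\tau$.

End the stage when the sum of its scores has absolute value at least $\sqrt T$. Let $\mathcal I_{j+1}$ be the closed left half of $\mathcal I_j$ if the sum is positive, and the closed right half otherwise. Stage $\lceil\log_2T\rceil+1$ never ends.

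**Proposition 6.** *Under Assumption 1, if $T$ is large and $K_1\log T<L\le T$, Algorithm 2 has regret at most $K(L+\sqrt T/\log T)$.*

*Proof.* The event $\|F_0-F\|_\infty>T^{-1/20}$ has probability at most $2\exp(-2T^{1/10})$ and contributes $O(1)$. Outside it, Lemma 1 shows that $\mathcal I_1$ lies in $[0,\mu-c_*]$, contains a minimizer of $f$, and has length at most $K/\log T$.

Given the past, the cycles of stage $j$ are i.i.d., and Hoeffding's inequality gives their lengths exponential tails. By the renewal-reward theorem and Lemma 2(a), a cycle has expected cost $f(r_j)\mathbb E\tau$ and expected score $v_j\mathbb E\tau$, where $v_j=f'(r_j-)$.

Let the algorithm run beyond $T$, and count in full every cycle and every waiting interval that starts by $T$. Let $N_j$ be the total length of the counted cycles of stage $j$, plus $L$ if stage $j+1$ starts by $T$. Those $L$ periods begin with an empty shelf and still receive $r_j$ units each, so Lemma 1(d) applies to them.

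Emptying a shelf that holds $x$ units has expected cost at most $K(1+x^2)$. Indeed, the expected time is at most $(x+1)/c_*$, and the drift of $X_t^2$ is at most $1-2c_*X_t$. Hence the periods before the first cycle cost at most $K(L+n_1^2)$, and the rest of each later waiting interval costs at most $K$, in expectation.

We have $\sum_jN_j\le T+L+\tau_{\max}$, where the longest counted cycle satisfies $\mathbb E\tau_{\max}^2\le K\log^2T$. Wald's identity and (13) therefore give
$$\mathcal R_T(F)\le K(L+n_1^2)+\sum_j\mathbb E[(f(r_j)-\min f)N_j].$$

Call stage $j$ *wrong* if it ends with a score sum whose sign is opposite to that of $v_j$. A stage that is not wrong keeps a minimizer of $f$ over $\mathcal I_j$. By convexity,
$$f(r_j)-\min f\le|v_j||\mathcal I_j|+\sum_{i<j}|v_i||\mathcal I_i|\,\mathbb 1(\text{stage }i\text{ is wrong}).$$

Condition on the start of a stage other than the last. Its score sum never exceeds $\sqrt T+K\tau_{\max}^2$ in absolute value, so Wald's identity gives $|v_j|\mathbb EN_j\le K(\sqrt T+L)$. Kingman (1962) showed that a random walk with drift $-a<0$ and step variance $s^2$ has expected supremum at most $s^2/(2a)$. With Markov's inequality, this gives $|v_j|\,\mathbb P(\text{stage }j\text{ is wrong})\le K/\sqrt T$.

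In the last stage, $|\mathcal I_j|\le1/T$. Combining these bounds,
$$\mathcal R_T(F)\le K(L+n_1^2)+K(\sqrt T+L)\sum_j|\mathcal I_j|\le K(L+\sqrt T/\log T).\qquad\textbf{Q.E.D.}$$

Together with §4.3, this completes the proof of Theorem 1.

### 4.5. Connection with Prior Literature

The closest upper bounds are those of Zhang et al. (2020), Agrawal and Jia (2022) and Chen et al. (2024). Under Assumption 1, Theorem 1 improves each of their rates and uses the optimal policy as the benchmark for every $L$. The assumptions are not nested. The first two papers allow unbounded demand, and the third allows random supply. Han et al. (2026) and Qin et al. (2026) study optimal policies under censoring when the lead time is zero. Amiri et al. (2026) study base-stock learning with lead times and changing demand.

Several of our ingredients have precedents.

- Comparing policies through the stock-out periods of one simulated system is an idea of Zhang et al. (2020). Their system follows a base-stock policy and supplies update times. Ours follows a constant order and supplies the multipliers in (3).
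- Identity (3) is a form of pathwise Lagrangian duality, related to the information relaxations of Brown et al. (2010).
- The exponential near-optimality of constant orders, which Lemma 4 recovers, is due to Xin and Goldberg (2016). We also need the slack term and the covariance argument of Proposition 3.
- Planning with a count-based bonus is standard (Azar et al. (2017)). Removing logarithms by tying the bonus to the ratio $T/N$ follows the idea of Audibert and Bubeck (2009).
- The frequencies $\hat P_x$ are reduced-sample estimates (Kaplan and Meier (1958)). Bisection was used for this model by Agrawal and Jia (2022).

## 5. Concluding Remarks

For bounded demand with a sufficiently small fixed variance floor, and for large $T\ge2L$, the minimax regret of the lost-sales model has order $L+\sqrt T/\min\{L,\log T\}$. A lead time restricts what the informed benchmark can do, as well as what the learner can do. In this model the restriction brings all near-optimal policies close together in the one respect that matters for learning.

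Three questions remain. (a) Our constants are large, and we make no claim about practical performance. Can the same rate be attained in polynomial time when $L\le K_1\log T$? (b) We hold $\sigma$ and $p/h$ fixed. What is the rate when they vary with $L$? (c) Proposition 4 uses fractional orders. Which of its conclusions survive under batch ordering or setup costs?

## Appendix A: Proofs for Lemmas in §4

**Proof of Lemma 1.** (a) Let $Z=n\mu_G-S_n$. Then $n\sigma^2/2\le\mathbb EZ^2\le n$ and $\mathbb EZ^4\le3n^2$. Hölder's inequality gives $\mathbb EZ^+=\mathbb E|Z|/2\ge c\sqrt n$. The Paley–Zygmund inequality then gives $\mathbb P(Z>c\sqrt n)\ge c$ for all $n$. By (2), $f_G'(r-)\ge hc\lfloor(c/3c_*)^2\rfloor-p$ for $r\ge\mu_G-3c_*$. This is at least $p$ if $c_*$ is small enough.

For the remaining parts, Hoeffding's inequality gives
$$\mathbb P(S_n\le nr)\le e^{-2c_*^2n}\qquad\text{for }r\le\mu_G-c_*.\tag{14}$$

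(b) Write the interval as $[r-d,r+2d]$ with $d>0$. Convexity gives $f_G'(r+)\ge-\beta/d$ and $f_G'((r+d)-)\le\beta/d$. If $d\le2\beta/p$, we are done. Otherwise (2) gives $\sum_n\mathbb P(S_n\le nr)\ge p/(2h)$. The $n$th term is at most $nG(r)$ and also obeys (14), so $G(r)\ge c$.

With probability at least $c^{\lceil1/d\rceil}$, the first $\lceil1/d\rceil$ demands are all at most $r$. After that, the running mean $S_n/n$ moves in steps smaller than $d$, and it converges to $\mu_G>r$. It must therefore visit $(r,r+d)$. By (2),
$$2\beta/d\ge h\sum_n\mathbb P(r<S_n/n<r+d)\ge h\,c^{\lceil1/d\rceil}.$$
Hence $\beta\ge e^{-K/d}$, which proves (b).

(c) Under the quantile coupling, the $n$th terms of the two series differ by at most $\|G-G'\|_1$. By (14) they also differ by at most $e^{-2c_*^2n}$. Take the geometric mean of these bounds and sum over $n$. The means differ by at most $\|G-G'\|_1$.

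(d) From an empty shelf, $X_t$ is stochastically below its stationary version, whose mean is at most $K$ by (14). Now use the second identity in (7). **Q.E.D.**

**Proof of Lemma 2.** Replace the demand of period 0 by zero. In the modified system, let $\Lambda$ be the length of the maximal stretch of periods without lost sales that contains period 0. It is finite almost surely because $r<\mu_G$. The stretch starts with an empty shelf. So if $\Lambda=n$, the original demands sum to at most $nr+1$ on one of the $n$ intervals of length $n$ that contain 0. Hoeffding's inequality gives $\mathbb P(\Lambda\ge n)\le Ke^{-cn}$.

Raising the demand of period 0 can only lower later stock. Hence each $R_t$ is nonincreasing in $U_0$, and the two periods adjacent to the stretch have lost sales for every value of $U_0$. It follows that $R_t\le\Lambda$ inside the stretch, and that $R_t$ does not depend on $U_0$ outside it.

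(a) The tail bound follows from $R_0\le\Lambda$. The stationary leftover stock is
$$X_t=\max_{n\ge0}\Big(nr-\sum_{i=t-n+1}^tG^{-1}(U_i)\Big).$$
Its left and right derivatives in $r$ are the smallest and largest maximizers. These equal the number of consecutive good periods ending with $t$, under the strict and weak conventions respectively. By stationarity, that number has the same law as $R_t$. Since $f_G(r)=h\mathbb EX_t+p(\mu_G-r)$, the claim follows. At $r=0$ the strict convention gives $R_t=0$, in agreement with (2).

(b) Apply (3) to the simulated system itself. If $X_t>0$ then $R_t=1+R_{t+1}$, and if $\ell_t>0$ then $R_t=0$. So its slack is zero. Take expectations.

(c) Let $\tilde\lambda_t$ be the value of $\lambda_t$ when the shelf is emptied at the end of period $t-L-1$. The two systems coincide from the first time the original shelf is also empty. Hence $\tilde\lambda_t=\lambda_t$ unless $R_{t-L-1}>L$. Since $|\lambda_t-\tilde\lambda_t|\le hR_t$, part (a) and the Cauchy–Schwarz inequality give the bound.

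(d) Let $R_t^{(j)}$ be the value of $R_t$ when $U_0$ is redrawn uniformly from $B_j$. Then
$$\mathbb E[\varphi_j(U_0)\lambda_t]=h\,\mathbb E\big[R_t^{(j)}-R_t^{(j+1)}\big],$$
which lies between 0 and $h\,\mathbb E[\Lambda\mathbb 1(\Lambda>|t|)]$. This proves the first two claims.

Telescoping gives $H_j=h\sum_t\mathbb E[R_t^{(j)}-R_t^{(m)}]$. If $R_0^{(j)}=0$, then in both systems period 0 is not good and ends with an empty shelf, so all the differences vanish. Hence $H_j\le h\,\mathbb E[\Lambda^2\mathbb 1(R_0^{(j)}>0)]$. Hölder's inequality completes the proof. **Q.E.D.**

**Proof of Lemma 3.** Let $O_t$ and $Y_t$ be the policy's cumulative deliveries and cumulative sales through period $t$. Use instead the cumulative deliveries
$$O'_t=O_t\wedge(Y_{t-L-1}+L+2).$$
These are nondecreasing, and $O'_t$ is known at the start of period $t-L$. Suppose that sales agree before period $t$. Since $Y_{t-1}-Y_{t-L-1}\le L$, the stock $I'_t=O'_t-Y_{t-1}$ lies between $I_t\wedge2$ and $I_t$. So sales also agree in period $t$. The inventory position $O'_t-Y_{t-L-1}$ is at most $L+2$. **Q.E.D.**

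**Proof of Lemma 4.** Average (3) over the $n$ periods. Since $X_n\le L+2$, the boundary term contributes $O(L/n)$. The delivery $q_t\le L+2$ is independent of $\tilde\lambda_t$, so
$$\mathbb E[\lambda_tq_t]=\mathbb E\lambda_0\,\mathbb Eq_t+O(Le^{-cL}).$$
Also $\mathbb E|D_t-G^{-1}(U_t)|^2\le\|F-G\|_1$. Lemma 2(b) and the Cauchy–Schwarz inequality therefore give
$$\mathbb E[\lambda_tD_t]=r\,\mathbb E\lambda_0-f_G(r)+O(\|F-G\|_1^{1/2}).$$
Combine the two estimates, and reduce $c$ to absorb the factor $L$. **Q.E.D.**

**Proof of Lemma 5.** By passing through the componentwise minimum, we may assume $\mathbf x\le\mathbf x'$. Let $\theta=\|\mathbf x'-\mathbf x\|_1$, and call the current period 1. A reference system acts optimally from one of the two states. An imitator starts from the other and faces the same demands.

In a given period, let $\xi$ and $\xi'$ be the imitator's stock minus the reference stock, before and after demand. Then $\xi'$ lies between 0 and $\xi$. The imitator's extra cost, including the bonus, is at most $(h+p)(\xi'-\xi)$ if $\xi\le0$, and at most $h\xi$ if $\xi>0$.

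An imitator starting from $\mathbf x$ copies all new orders. It remains capped and always has $\xi\le0$. The amounts $\xi'-\xi$ sum to at most $\theta$, so its extra cost is at most $(h+p)\theta$.

An imitator starting from $\mathbf x'$ cancels the first $\theta$ units of new orders and copies the rest. Its cumulative supply is never below that of the reference, and hence neither are its cumulative sales. Thus $\xi\le\theta$. Once it begins to order, its position is at most the reference position, so it remains capped. Negative differences arise only from the cancelled units, so periods with $\xi\le0$ cost at most $(h+p)\theta$ in total.

After period $L$, the imitator's deliveries never exceed those of the reference. So if $\xi>0$ in a period $t>L$, the imitator has met all demand in periods $L,\dots,t-1$. Its cumulative supply is also still strictly larger, so it has received no new order. This forces $D_L+\dots+D_{t-1}\le L+2$. By Wald's identity, the expected number of periods with $\xi>0$ is at most $L+(L+3)/\mu_G\le KL$. Each costs at most $h\theta$. **Q.E.D.**

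**Proof of Lemma 6.** Fix $x$. The event $\{I_t>x\}$ is determined before $D_t$ is drawn. Hence the demands in the successive periods counted by $N(x)$ form an initial segment of an i.i.d. sequence with law $F$.

Let $Z_n$ be the centered number of occurrences, among the first $n$ terms, of an event whose indicator has variance $v$. The inequalities of Doob and Marcinkiewicz–Zygmund give $\mathbb E\max_{n\le k}|Z_n|^8\le Kk^4v$. Summing over dyadic ranges,
$$\mathbb E\max_{n\le T}\Big(\frac{|Z_n|/n}{\varepsilon(T/n)^{0.6}}\Big)^8\le Kv\sum_{2^i\le2T}\frac{2^{4i}}{2^{3.2i}\,T^{0.8}}\le Kv.$$

Apply this to $\Delta=\tilde F-F$. For $z_j$ we have $v\le1$. For $z(x)$ we have $v\le3/m=3L^{-16}$, which cancels the factor $(L^2)^8$. The weights in the seminorm are fixed by the pilot and sum to at most $K$. Hence $\mathbb E\|\tilde F-F\|_*^8\le K$. Since $F$ is feasible in Step 2(b), we have $\|\hat F-F\|_*\le2\|\tilde F-F\|_*+1$. This proves the first claim.

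For the second claim, let $N_k$ be the value of $N(x)$ at the start of block $k$. Its increments are at most $2T^{0.55}$, so
$$\sum_k\frac{N_{k+1}-N_k}{N_k^{0.8}}\le\sum_k\frac{N_{k+1}-N_k}{N_{k+1}^{0.8}}+\frac{2T^{0.55}}{n_0^{0.8}}\le7T^{0.2}.$$
Thus $\sum_t\mathbb 1(I_t>x)u(x)^{0.8}\le7T$, where $u$ is taken from the block containing $t$. Integrate over $x$, and sum over the knots with weights $w_j$. **Q.E.D.**

## Appendix B: Proof for the Lower Bound (Proposition 1)

Let demand be 0 with probability $\nu$ and 1 otherwise. We use the two values
$$\nu_\pm=\frac p{h+p}\pm\epsilon,\qquad0<\epsilon\le\sigma^2.$$
Both satisfy Assumption 1, because $hp/(h+p)^2\ge2\sigma^2$.

Call the expected cost minus that of never ordering the *excess*. By (1), a period with on-hand stock $I$ has excess
$$h(I-1)^+\pm(h+p)\epsilon\,(I\wedge1)\qquad\text{under }\nu_\pm.\tag{15}$$
Under $\nu_+$ it is optimal never to order, which is the base-stock policy with level 0.

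Suppose that every delivery is at most $r\le\sigma^2/2$. Then $I_t$ is at most the stock in the stationary system with rate $r$. That stock is at most $r$ times one plus the length of the preceding run of good periods. Lemma 2(a) therefore gives
$$\mathbb E(I_t-1)^+\le Ke^{-c/r}.\tag{16}$$

**Part (i).** Let $\epsilon=\theta/\sqrt T$, where the constant $\theta\in(0,1)$ is chosen below. Put $k=L\wedge\lfloor c_1\log T\rfloor$. Take $c_1$ so small that, for large $T$ and every such $\theta$,
$$h\nu_-^k\ge(h+p)\epsilon/(1-\nu_-).\tag{17}$$

We first show that the benchmark has excess at most $-c\epsilon T/k$ under $\nu_-$, with $c$ independent of $\theta$ once $T$ is large. If $L\le c_1\log T$, use base-stock level 1. Its stock never exceeds 1, and it equals 1 at least once in any $L+1$ consecutive periods. So (15) gives the claim.

If $L>c_1\log T$, order $r=1/(K_3\log T)$ in every period. By (15) and (16), the excess is at most $1-(h+p)\epsilon r(T-L)$ when $K_3$ is large enough. Since $T\ge2L$, the claim follows again.

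Now fix an algorithm. Cut the horizon into at most $2T/k$ windows, each of at most $k$ consecutive periods. For a window, let $Z$ be its first on-hand stock plus its later deliveries. Because $k\le L$, the value of $Z$ is fixed before the first demand of the window. Put
$$\Xi=\sum_{\text{windows}}(Z\wedge1)\le2T/k.$$
Within a window, $\sum_t(I_t\wedge1)\ge Z\wedge1$. Hence the regret under $\nu_+$ is at least $(h+p)\epsilon\,\mathbb E_+\Xi$.

Under $\nu_-$, condition on the start of a window. With probability at least $\nu_-^k$, all its demands are zero, and then its last on-hand stock is $Z$. Its expected sales are $(1-\nu_-)\sum_t\mathbb E(I_t\wedge1)$, and they cannot exceed $Z$. By (15) and (17), its excess is at least
$$h\nu_-^k(Z-1)^+-\frac{(h+p)\epsilon}{1-\nu_-}Z\ge-K\epsilon\,(Z\wedge1).$$
So the regret under $\nu_-$ is at least $\epsilon(cT/k-K\mathbb E_-\Xi)$.

The Kullback–Leibler divergence between the two laws of $(D_1,\dots,D_T)$ is at most $K\theta^2$. Pinsker's inequality gives $\mathbb E_-\Xi\le\mathbb E_+\Xi+K\theta T/k$. If $\mathbb E_+\Xi\ge\theta T/k$, the regret under $\nu_+$ is at least $(h+p)\theta^2\sqrt T/k$. Otherwise, the regret under $\nu_-$ is at least $(c-K\theta)\theta\sqrt T/k$.

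Choosing $\theta$ small proves the bound. When $L\le c_1\log T$, both benchmark policies were base-stock policies, which proves the second statement of (i).

**Part (ii).** By (i), we may assume $L\ge T^{1/4}$. Let $\epsilon=\sigma^2$, and let $Z$ now denote the total ordered in periods $1,\dots,L$. These periods have no stock and no sales, so $Z$ has the same law under $\nu_+$ and $\nu_-$. All these orders arrive by period $2L\le T$. By (15), the regret under $\nu_+$ is at least $c\,\mathbb EZ$.

Under $\nu_-$, let $\Gamma$ be the optimal excess for horizon $T-L$. Delete the algorithm's first $L$ orders and keep its later orders. This does not raise holding costs, and it loses at most $Z$ further sales. The resulting policy is idle for $L$ periods, so its excess is at least $\Gamma$. Hence the algorithm's excess is at least $\Gamma-p\,\mathbb EZ$.

A policy that knows $\nu_-$ can do the following. It orders a small constant $r\le\sigma^2/2$ in periods $1,\dots,\lfloor L/2\rfloor$ and nothing more through period $L$. It then copies the orders of an optimal $(T-L)$-period policy started empty in period $L+1$.

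By (15) and (16), its excess through period $2L$ is at most
$$KLe^{-c/r}-(h+p)\epsilon r\lfloor L/2\rfloor\le-cL$$
when $r$ is small enough. By Hoeffding's inequality, its stock at the end of period $2L$ has mean at most $Le^{-cL}$. Carrying that stock adds at most $hTLe^{-cL}\le1$ to the later cost. The optimal excess is therefore at most $\Gamma-cL+1$.

So the regret under $\nu_-$ is at least $cL-1-p\,\mathbb EZ$, while the regret under $\nu_+$ is at least $c\,\mathbb EZ$. One of the two is at least a constant multiple of $L$. **Q.E.D.**
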